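# Oracle properties beyond the square-root barrier for curvature-corrected group differential-geometric least angle regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Adaptive group differential-geometric least angle regression is known to have oracle properties for a fixed number of predictors. We extend these properties to true models of dimension up to $N^{1-\epsilon}$, where $N$ is the sample size and $\epsilon>0$ is arbitrary. This requires a change in the estimating equations. In Poisson regression with a bounded linear predictor, no estimator that solves the score equation of the intercept has oracle properties once the true dimension is of larger order than $N^{1/2}$. We therefore correct the score for the curvature of the model, using fits to random subsamples. The results hold for any smooth link, a linear predictor with a known bound and leverages at most $N^{-\epsilon}$, under eigenvalue, signal strength and tuning conditions. The number of predictors may greatly exceed $N$. The exponent one cannot be attained: in a logistic one-way layout whose dimension is of larger order than $N/\log N$, no estimator has oracle properties for all bounded parameters.

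*Some key words:* Bias correction; Differential-geometric least angle regression; Generalized linear model; Group selection; Oracle property; Score statistic.

## 1. INTRODUCTION

We study group selection and efficient estimation in a generalized linear model with many nonzero coefficients. Augugliaro et al. (2016) extend the method of Augugliaro et al. (2013) to grouped predictors. Their Theorem 3 states that an adaptive version has the oracle properties of Fan & Li (2001): it selects the true groups, and it is asymptotically normal with covariance equal to the inverse information of the true model. The number $p$ of predictors is fixed there, and the case $p\gg N$ is left open.

Let $q$ be the dimension of the true model. For penalized likelihood, Fan & Peng (2004) obtain oracle properties when $p=o(N^{1/5})$, and Fan & Lv (2011) allow $p\gg N$ with $q=o(N^{1/3})$. Wei & Huang (2010) and Wang & Tian (2019) study the adaptive group lasso. Fan et al. (2014), Loh & Wainwright (2017), Fan et al. (2018) and Nishiyama (2026) give conditions under which a penalized estimator reproduces the unpenalized fit of the true model.

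The usual normal theory for that fit, however, needs roughly $q=o(N^{1/2})$ (Portnoy, 1988; He & Shao, 2000). For a known model, Lin et al. (2024) reach about $N^{2/3}$ with the jackknife. Sur & Candès (2019) treat $q$ proportional to $N$ in logistic regression, but with normally distributed predictors.

Here we prove that $N^{1/2}$ is a real barrier for the original estimator and for penalized likelihood with a free intercept. We then construct a corrected least angle estimator that has both oracle properties when the leverages are at most $N^{-\epsilon}$. This allows $q$ of order $N^{1-\epsilon}$ in balanced designs, and $p\gg N$. The design is fixed, the linear predictor is bounded, and the eigenvalue and signal conditions are given in §3. We know of no earlier result that gives efficient normal estimation of all contrasts over this range for general fixed designs, even when the true model is known.

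## 2. CURVATURE-CORRECTED GROUP DIFFERENTIAL-GEOMETRIC LEAST ANGLE REGRESSION

### 2.1. Notation

The responses $y_1,\ldots,y_N$ are independent. They come from a one-parameter exponential family with open natural parameter space and known dispersion. The mean and variance of $y_i$ are $\mu(\eta_i^*)$ and $V(\eta_i^*)$, where $\eta^*=X\beta^*$ and the design matrix $X$ has rows $x_i^{\top}$. Random predictors are handled by conditioning. The design and $\beta^*$ may depend on $N$, while the family and link do not.

The columns of $X$ form blocks $X_0,\ldots,X_K$ of sizes $d_m\le d$, and $X_0$ is the intercept. We reparameterize within groups so that each $X_m^{\top}X_m$ is an identity matrix. Thus $\|\beta_m\|=\|X_m\beta_m\|$, where $\|\cdot\|$ is the Euclidean norm.

The true model is $S=\{0\}\cup\{m:\beta_m^*\ne0\}$. It has $s\ge2$ groups and $q$ linearly independent columns. For a set $T$ of groups, $h(T)$ is the largest diagonal element of the projection onto the column space of $X_T$. The score and information of the whole sample are
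$$
U(\beta)=\sum_i x_i\frac{\mu'(x_i^{\top}\beta)}{V(x_i^{\top}\beta)}\{y_i-\mu(x_i^{\top}\beta)\},\qquad
\mathcal I(\beta)=\sum_i x_ix_i^{\top}\frac{\mu'(x_i^{\top}\beta)^2}{V(x_i^{\top}\beta)} .
$$
An estimator $\hat\beta$ has the oracle properties if it satisfies:

(i) consistency in selection, $\mathrm{pr}[\{0\}\cup\{m:\hat\beta_m\ne0\}=S]\to1$;

(ii) asymptotic normality, $\alpha^{\top}\mathcal I_{SS}(\beta^*)^{1/2}(\hat\beta_S-\beta_S^*)\to N(0,1)$ in distribution for every sequence of unit vectors $\alpha\in\mathbb R^q$.

*Condition 1.* There is a known constant $B$ with $\max_i|\eta_i^*|\le B$. On a neighbourhood of $[-B,B]$, the function $\mu$ is infinitely differentiable and $\mu'>0$.

Outside a neighbourhood of $[-B,B]$ we may redefine $\mu$ and $V$ without changing the law of the data. We do so smoothly, making $\mu'$ and $V$ positive everywhere and constant on two outer half-lines. We also fix $\sigma$, depending only on the model and $B$, such that $E\exp(|y_i|/\sigma)\le2$ for all $i$.

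### 2.2. Adaptive group differential-geometric least angle regression

Given an initial estimate $\tilde\beta$ and a fixed $\nu>0$, put
$$
\zeta_m(\beta)=(Nd_m)^{-1/2}\mathcal I_{mm}(\beta)^{-1/2}U_m(\beta),\qquad
\hat v_m=\left\{\frac{\tilde\beta_m^{\top}\mathcal I_{mm}(\tilde\beta)\tilde\beta_m}{2Nd_m}\right\}^{\nu}. \tag{1}
$$
The Kullback–Leibler weights of Augugliaro et al. (2016) have $\nu=1$; we allow other powers, as in Zou (2006).

The solution curve $\hat\beta(\gamma)$ begins at the intercept-only solution. As $\gamma$ decreases, it solves
$$
\zeta_0(\beta)=0,\qquad \hat v_m\zeta_m(\beta)=\gamma a_m/N\quad(m\text{ active}), \tag{2}
$$
with the other coefficients held at zero. A group becomes active, and remains so, when $\hat v_m\|\zeta_m\|$ reaches $\gamma/N$. The unit vector $a_m$ is the direction of $\zeta_m$ at that moment. Hence $\hat v_m\|\zeta_m\|\le\gamma/N$ for all $m\geq1$ along the curve.

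### 2.3. The corrected method

Fix $\epsilon\in(0,1)$, and let $k=\lceil3/\epsilon\rceil$ and $\rho=N^{-\epsilon/4}$. Write $[t]=\max\{-\rho,\min(t,\rho)\}$. For $u=(u_0,\ldots,u_k)\in\mathbb R^{k+1}$, define
$$
H(u)=\sum_{n=2}^k\frac{\mu^{(n)}(u_0)}{n!}\prod_{l=1}^n[u_l-u_0],
$$
$$
F(t;u)=\mu(t)-\big\{\mu(u_0+[t-u_0])-\mu(u_0)-\mu'(u_0)[t-u_0]\big\}+H(u). \tag{3}
$$
If $u_1,\ldots,u_k$ are independent and accurate estimates of a linear predictor, then $H(u)$ estimates the departure of $\mu$ from its tangent at $u_0$ with very small bias. Within distance $\rho$ of $u_0$, the function $F$ is that tangent plus $H(u)$. Further away it follows $\mu$, which protects against observations for which $u_0$ is a poor estimate.

Choose $f=f_N\to0$ with $f\ge1/\log N$. We use $\sum_{j=1}^{k+1}(k+1)^j$ auxiliary folds, a number that does not depend on $N$. Each observation is independently assigned to one fold. It goes to each auxiliary fold with probability $f$, and otherwise to the main fold $M$.

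Put $y_i'=y_i+\sigma\varepsilon_i$, where the $\varepsilon_i$ are independent standard Laplace variables. The perturbed responses are used only in the auxiliary folds. Finally, let
$$
\lambda=f^{-1}\{d+\log(KN)\}^{1/2},\qquad \tau=\lambda/f .
$$

*Algorithm 1.* A fit of level $j$.

1. Take an auxiliary fold $J$ that has not yet been used.
2. If $j=0$, set $F_i=\mu$. Otherwise compute $k+1$ fits of level $j-1$, with linear predictors $u_0,\ldots,u_k\in\mathbb R^N$, and set $F_i(t)=F(t;u_{0i},\ldots,u_{ki})$.
3. Form the loss, which is convex for large $N$,
$$
L(\beta)=f^{-1}\sum_{i\in J}\int_0^{x_i^{\top}\beta}\{F_i(t)-y_i'\}\,dt .
$$
4. *Dense version.* Return the minimizer of $L$.

   *Sparse version.* Set $T_0=\{0\}$. For $t=0,\ldots,\lceil\log N\rceil$, let $\beta^t$ minimize $L(\beta)+\lambda\sum_{m\notin T_t}\|\beta_m\|$, and set $T_{t+1}=\{0\}\cup\{m:\|\beta_m^t\|>\tau\}$. Return the last $\beta^t$, with the groups outside $T_{t+1}$ set to zero.

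Now compute $k+1$ fits of level $k$, with linear predictors $u_0=X\tilde\beta,u_1,\ldots,u_k$. The corrected score and information are
$$
\tilde U(\beta)=\sum_{i\in M}x_i\frac{\mu'(u_{0i})}{V(u_{0i})}\big\{y_i-\mu(u_{0i})-\mu'(u_{0i})(x_i^{\top}\beta-u_{0i})-H(u_{0i},\ldots,u_{ki})\big\}, \tag{4}
$$
$$
\tilde{\mathcal I}=\sum_{i\in M}x_ix_i^{\top}\mu'(u_{0i})^2/V(u_{0i}).
$$
The corrected estimator is the point $\hat\beta(\gamma_N)$ of the curve in §2.2, with $\tilde U$ and $\tilde{\mathcal I}$ replacing $U$ and $\mathcal I$ in (1).

### 2.4. A comparison with other corrections

Without $H$, expression (4) is the score linearized in a tangent space. Selection methods based on such a linearization are studied by Wang & Leng (2007) and Hirose (2019). Firth (1993) adjusts the score to remove the leading bias term, whereas we must remove a number of terms that grows as $\epsilon$ decreases.

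Estimating a Taylor polynomial by products of independent estimates is an established device (Nemirovski, 2000; Koltchinskii & Li, 2023). Related higher-order corrections are due to Robins et al. (2008), Koltchinskii (2022) and Bonhomme et al. (2024). For sufficiently smooth functionals, such methods already reach dimension $N^{1-\epsilon}$. Recursions with independent copies also appear in the Picard schemes of E et al. (2019).

The difficulty here is that a leverage bound does not supply the derivative bounds used in that theory. Nor does it supply an initial fit that is accurate at every observation. The new step is the modified mean function (3). It makes the Euclidean norm of the bias contract by a power of $N$ at each level, without any such initial accuracy. The sparse step of Algorithm 1 is the multistage convex relaxation of Zhang (2013) and Fan et al. (2018).

## 3. ASYMPTOTIC RESULTS

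### 3.1. The square-root barrier

We first show that a correction is necessary. All proofs are in the Supplementary Material below.

**THEOREM 1.** *Consider Poisson regression with the logarithmic link, $\max_i|\eta_i^*|\le B$ and $q/N^{1/2}\to\infty$. If an estimator satisfies $\sum_i\{y_i-\exp(x_i^{\top}\hat\beta)\}=0$ with probability tending to one, then it cannot satisfy both* (i) *and* (ii).

The theorem holds for every design. It applies to the uncorrected curve (2), whatever the weights and the tuning parameter. It also applies to any penalized likelihood estimator with an unpenalized intercept, and to maximum likelihood in the true model.

### 3.2. Oracle properties of the corrected estimator

Let
$$
v_*=\min_{m\in S\setminus\{0\}}\|\beta_m^*\|^2/(Nd_m).
$$
The next result is the direct counterpart of Theorem 3 of Augugliaro et al. (2016). The initial fit is unpenalized, and the curve performs the selection.

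**THEOREM 2.** *Assume Condition* 1. *Suppose that $h(\{0,\ldots,K\})\le N^{-\epsilon}$ and that the smallest eigenvalue of $X^{\top}X$ is bounded away from zero. If*
$$
(N\log N)^{1/2}\{(\log N)^2/N\}^{\nu}=o(\gamma_N),\qquad \gamma_N=o\{(N/q)^{1/2}v_*^{\nu}\}, \tag{5}
$$
*then the corrected estimator based on the dense version of Algorithm* 1 *satisfies* (i) *and* (ii).

For a fixed model and $\nu=1$, the range (5) includes all sequences with $\gamma_N\to\infty$ and $\gamma_N=o(N^{1/2})$, which are those of the earlier theorem. In general, if $\|\beta_m^*\|^2\ge d_mN^{\delta}$ for the true groups and some $\delta>0$, the range is nonempty for every $\nu>1/(2\delta)$. This covers, for example, a balanced factor with $N^{1-\epsilon}$ levels whose effects are of constant order.

For $p\gg N$ we use a restricted eigenvalue condition.

*Condition 2.* There is a constant $\kappa$ such that $\|X\beta\|\le\kappa\|\beta\|$ whenever $\beta$ has at most $2s$ nonzero groups. With probability tending to one, every auxiliary fold $J$ satisfies
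$$
f^{-1}\sum_{i\in J}(x_i^{\top}\beta)^2\ge\|\beta\|^2/\kappa^2\quad\text{whenever}\quad\sum_m\|\beta_m\|\le6s^{1/2}\|\beta\|.
$$

**THEOREM 3.** *Assume Conditions* 1 *and* 2. *Suppose that $h(S)\le N^{-\epsilon}$, $\max_mh(\{m\})\le N^{-\epsilon}$, $\log K\le N^{\epsilon/2}$ and*
$$
\min_{m\in S\setminus\{0\}}\|\beta_m^*\|^2\ge9f^{-4}\{d+\log(KN)\}. \tag{6}
$$
*If $0<\gamma_N=o\{(N/q)^{1/2}v_*^{\nu}\}$, then the corrected estimator based on the sparse version of Algorithm* 1 *satisfies* (i) *and* (ii).

The original power $\nu=1$ is allowed, and no irrepresentability condition is needed. In this case the initial fit already identifies $S$, and the curve provides the efficient estimate.

The sequence $f$ may tend to zero arbitrarily slowly. For bounded groups and $K\ge N$, condition (6) therefore exceeds the optimal order $\log K$ for exact selection (Butucea et al., 2018) by an arbitrarily slowly growing factor.

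As an illustration, take independent standard normal predictors with $s\{d+\log(KN)\}\le N^{1-2\epsilon}$ and $\log K\le N^{\epsilon/2}$. Let the intercept be zero and let $\|\beta_m^*\|^2=N/(s\log N)$ for the other true groups. Standard bounds for Gaussian matrices then give the design conditions and the bound on $\eta^*$ with probability tending to one, and (6) holds.

### 3.3. A limit for all estimators

**THEOREM 4.** *Consider logistic regression on one factor with $q$ levels, each observed $N/q$ times, and suppose that $q(\log N)/N\to\infty$. For any estimator, possibly randomized and using knowledge of $S$, there is a sequence of parameters with $0\le\eta_i^*\le\log3$ along which* (ii) *fails.*

The leverages in this design equal $q/N$, which may tend to zero. Thus Theorems 2 and 3 cover every exponent below one, and their leverage conditions cannot be weakened to mere convergence to zero.

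## 4. COMPUTATIONAL ASPECTS

For fixed $\epsilon$, the dense version solves a bounded number of convex problems and the sparse version solves $O(\log N)$ of them. Since $\tilde U$ is affine and $\tilde{\mathcal I}$ is constant, the corrected system (2) is linear. The curve therefore exists, is unique and is piecewise linear as long as the active block of $\tilde{\mathcal I}$ is nonsingular. It has at most $K$ transition points, each found by solving quadratic equations in $\gamma$, so no predictor-corrector iteration is needed.

The number of auxiliary folds grows very quickly as $\epsilon$ decreases. The construction shows what is attainable asymptotically, and we make no claim about its performance in moderate samples.

## 5. DISCUSSION

When $q$ is large, reproducing maximum likelihood in the true model does not in general give the oracle properties, because that estimator is too biased. Correcting the score restores them, for the designs of §3.2, up to dimension $N^{1-\epsilon}$.

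Our results leave open the range between these powers and $N/\log N$. They also use randomization and a known bound on the linear predictor. A deterministic correction requiring fewer fits would be of practical interest.

## SUPPLEMENTARY MATERIAL

### S1. Proof of Theorem 1

Suppose that (i) and (ii) hold. Put
$$
\mu_i=e^{\eta_i^*},\qquad \Delta_i=x_{iS}^{\top}(\hat\beta_S-\beta_S^*),\qquad \sigma_i^2=x_{iS}^{\top}\mathcal I_{SS}(\beta^*)^{-1}x_{iS}.
$$
Then $0<\mu_i\sigma_i^2\le1$ and $\sum_i\mu_i\sigma_i^2=q$. With probability tending to one,
$$
\sum_i\mu_i(e^{\Delta_i}-1-\Delta_i)=\sum_i(y_i-\mu_i)-\sum_i\mu_i\Delta_i . \tag{S1}
$$
The last sum is a contrast $z^{\top}(\hat\beta_S-\beta_S^*)$ with $z^{\top}\mathcal I_{SS}(\beta^*)^{-1}z\le\sum_i\mu_i$. By (ii), the right side of (S1) is $O_p(N^{1/2})$.

Applying (ii) along the least favourable sequence of indices gives $\min_i\mathrm{pr}(|\Delta_i|\ge\sigma_i/2)\ge1/2$ for large $N$. The variable
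$$
W=q^{-1}\sum_i\mu_i\sigma_i^2\,1(|\Delta_i|\ge\sigma_i/2)
$$
lies in $[0,1]$ and has mean at least $1/2$. Hence $\mathrm{pr}(W\ge1/4)\ge1/3$.

The function $e^t-1-t$ is nonnegative. Because the $\sigma_i$ are bounded, it is at least $c\sigma_i^2$ for $|t|\ge\sigma_i/2$, with a constant $c>0$. The left side of (S1) is therefore at least $cq/4$ with probability at least $1/3$. This contradicts $q/N^{1/2}\to\infty$. ∎

### S2. Conventions and concentration

Sections S2–S6 prove Theorems 2 and 3. The constants $c,C>0$ do not depend on $N$, which is taken to be large.

Let $R$ be the set of all groups for Theorem 2, and let $R=S$ for Theorem 3. Let $\mathcal V$ be the column space of $X_R$, with dimension $q_R$ and leverages $h_i\le N^{-\epsilon}$. Then $\sum_ih_i=q_R$, and $|z_i|\le h_i^{1/2}\|z\|$ for $z\in\mathcal V$. For an auxiliary fold write $\|z\|_J^2=f^{-1}\sum_{i\in J}z_i^2$.

We use the matrix Chernoff inequality (Tropp, 2012) in the following form. Suppose that independent positive semidefinite $n\times n$ matrices have norms at most $h$, and that their expected sum is $f$ times the identity. Then the eigenvalues of their sum lie in $[f/2,2f]$ with probability at least $1-2n\exp\{-f/(8h)\}$.

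By a union bound, with probability tending to one,
$$
\|z\|^2/2\le\|z\|_J^2\le2\|z\|^2 \tag{S2}
$$
for every auxiliary fold and every $z$ in $\mathcal V$ or in the column space of a single group. From now on we condition on a split satisfying (S2) and, for Theorem 3, Condition 2. In both cases the smallest eigenvalue of $X_R^{\top}X_R$ is at least $c$.

Call a vector-valued function of $y'\in\mathbb R^N$ *$a$-regular* if it is $a$-Lipschitz, and is $aN^{-\epsilon/3}$-Lipschitz in each coordinate separately.

**LEMMA 1.** *If $\Psi$ is $a$-regular with values in a space of dimension $n$, then $E\|\Psi-E\Psi\|^2\le Ca^2n$ and*
$$
\mathrm{pr}\{\|\Psi-E\Psi\|>Ca(n+x)^{1/2}\}\le e^{-x}\qquad(0\le x\le N^{2\epsilon/3}).
$$
*The same bounds hold conditionally on any subset of the coordinates of $y'$.*

*Proof.* We use the following inequality of Bobkov & Ledoux (1997). If a real function $g$ of independent standard Laplace variables is $a$-Lipschitz, and $b$-Lipschitz in each coordinate, then
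$$
\mathrm{pr}(g-Eg>t)\le\exp\{-c\min(t^2/a^2,t/b)\}.
$$

Since $E\exp(|y_i|/\sigma)\le2$, the density $p_i$ of $y_i'$ lies between one half and twice the density of $\sigma\varepsilon_i$. Its distribution function $P_i$ therefore satisfies $\min(P_i,1-P_i)\le4\sigma p_i$. The increasing map from the standard Laplace law to the law of $y_i'$ has derivative $\min(P_i,1-P_i)/p_i$, evaluated at the image point. It is thus $4\sigma$-Lipschitz, and the inequality holds for functions of $y'$ with a different $c$.

Apply the inequality to each coordinate of $\pm\Psi$ to obtain the variance bound. Then apply it to $\|\Psi-E\Psi\|$ to obtain the tail bound. ∎

The *reference fits* are those produced by the dense version of Algorithm 1 with design $X_R$, using the same folds and the same $y'$. For Theorem 2 they are the actual fits. A reference fit has linear predictor $\hat\eta\in\mathcal V$ and residuals $r_i=F_i(\hat\eta_i)-y_i'$ $(i\in J)$, with
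$$
\sum_{i\in J}z_ir_i=0\qquad(z\in\mathcal V). \tag{S3}
$$

From (3), the function $F(t;u)-\mu(t)$ is bounded by $C\rho^2$ and is $C\rho$-Lipschitz in $(t,u)$. In particular, all slopes of $F_i$ lie in $[c,C]$, so the reference fits exist and are unique.

**LEMMA 2.** *For every reference fit, $\hat\eta$ is $Cf^{-1/2}$-regular. Moreover,*
$$
\mathrm{var}(\hat\eta_i)\le Ch_i/f\le\rho^2,\qquad \mathrm{pr}(|\hat\eta_i-E\hat\eta_i|>\rho/4)\le\exp(-N^{\epsilon/3}),
$$
$$
E(|\hat\eta_i-E\hat\eta_i|-\rho/4)_+\le\exp(-N^{\epsilon/3}/2). \tag{S4}
$$
*These bounds also hold conditionally on any subset of the coordinates of $y'$.*

*Proof.* Let $\delta$ denote the difference between two values of $y'$ and between the corresponding fits. Let $P_J$ project onto the restriction of $\mathcal V$ to $J$. Subtract the two equations (S3), take $z=\delta\hat\eta$ and use (S2). This gives
$$
\|\delta\hat\eta\|\le C\rho\sum_{l=0}^k\|\delta u_l\|+Cf^{-1/2}\|P_J\,\delta y_J'\|,
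$$
where the first term is absent at level zero. The diagonal elements of $P_J$ are at most $2N^{-\epsilon}/f\le N^{-2\epsilon/3}$. Regularity follows by induction on the level.

Consequently $\hat\eta_i$ is $C(h_i/f)^{1/2}$-regular. Lemma 1 with $x=N^{\epsilon/3}$ gives the first two bounds, and the Cauchy–Schwarz inequality gives (S4). ∎

### S3. Contraction of the bias

Put $B_j=\max(N^{-j\epsilon/5}q_R^{1/2},N^{-1/10})$. The choices of $k$, $\rho$ and $f$ give
$$
B_k=N^{-1/10},\qquad f^{-1/2}\rho B_{j-1}=o(B_j),\qquad f^{-1/2}\rho^{k+1}N^{1/2}=o(B_j). \tag{S5}
$$

**LEMMA 3.** *Every reference fit of level $j\le k$ satisfies $\|E\hat\eta-\eta^*\|+\|Er\|_J=o(B_j)$.*

*Proof.* For $j\ge1$, let $E_0$ be expectation given the data used to compute $u_0$. For $j=0$, let $E_0=E$. Put
$$
\bar\eta=E_0\hat\eta,\qquad b=\bar\eta-\eta^*,\qquad G_i=E_0F_i(\hat\eta_i)-\mu(\bar\eta_i).
$$
Fold $J$ is not used by $u_0$, so $E_0r_i=\mu(\bar\eta_i)-\mu(\eta_i^*)+G_i$. Take $E_0$ in (S3) and then set $z=b$. Since $c\le\mu'\le C$, we obtain
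$$
\|b\|_J+\|E_0r\|_J\le C\|G\|_J. \tag{S6}
$$

At level zero, $|G_i|\le C\,\mathrm{var}(\hat\eta_i)\le Ch_i/f$. Hence $\|G\|_J\le Cf^{-3/2}(q_RN^{-\epsilon})^{1/2}=o(B_0)$, as required.

Now let $j\ge1$. Put $b_l=Eu_l-\eta^*$ and $e_i=(|u_{0i}-\eta_i^*|-\rho/4)_+$. We claim that
$$
|G_i|\le C\rho\Big(e_i+|b_i|+\sum_{l=1}^k|b_{li}|\Big)+C\rho^{k+1}. \tag{S7}
$$
Fix $i$ and omit it from the notation.

*Case 1: one of $e,|b|,|b_1|,\ldots,|b_k|$ exceeds $\rho/4$.* The bound $|F-\mu|\le C\rho^2$ and the conditional variance bound in Lemma 2 give $|G|\le C\rho^2$. This implies (S7).

*Case 2: none of them exceeds $\rho/4$.* Then $\bar\eta$ and $Eu_1,\ldots,Eu_k$ all lie within $3\rho/4$ of $u_0$. By (S4),
$$
E_0\big([u_l-u_0]\big)=Eu_l-u_0+O(\rho^{k+1}).
$$
The variables $u_1,\ldots,u_k$ use disjoint folds, so the expectation of each product in $H$ factorizes. Each product has at least two factors, all bounded by $\rho$. Taylor's theorem therefore gives, for any $t$ with $|t-u_0|\le\rho$,
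$$
E_0H(u)=\mu(t)-\mu(u_0)-\mu'(u_0)(t-u_0)+O\Big(\rho\sum_{l=1}^k|Eu_l-t|+\rho^{k+1}\Big). \tag{S8}
$$

Next, $F(t;u)-H(u)$ differs from $\mu(u_0)+\mu'(u_0)(t-u_0)$ by at most $C(|t-u_0|-\rho)_+$. The conditional form of (S4) yields
$$
E_0\{F(\hat\eta;u)-H(u)\}=\mu(u_0)+\mu'(u_0)(\bar\eta-u_0)+O(\rho^{k+1}).
$$
Adding (S8) with $t=\bar\eta$ proves (S7).

Insert (S7) in (S6), and absorb the term $C\rho\|b\|_J$ into the left side. By (S2),
$$
\|b\|+\|E_0r\|_J\le Cf^{-1/2}\Big(\rho\|e\|+\rho\sum_{l=1}^k\|b_l\|+\rho^{k+1}N^{1/2}\Big).
$$
By (S4), $E\|e\|\le\|b_0\|+N\exp(-N^{\epsilon/3}/2)$. Taking expectations and using Jensen's inequality, the induction hypothesis and (S5) completes the proof. ∎

### S4. The sparse fits

**LEMMA 4.** *Under the assumptions of Theorem* 3, *the following holds with probability tending to one. The linear predictor of each sparse fit of level $j\le k$ is within Euclidean distance $B_j$ of that of its reference fit. Each sparse fit of level $k$ selects exactly $S$.*

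*Proof.* Let $\beta^o$ be a reference fit and $r$ its residual vector. Put
$$
b=E\beta^o-\beta^*,\qquad g=f^{-1}\sum_{i\in J}x_i(r_i-Er_i).
$$
By (S3), $g_S=0$. By Lemma 2, (S2) and the bound on $h(\{m\})$, each block $g_m$ and each block $\beta_m^o$ is $Cf^{-1/2}$-regular. Lemma 1 with $x=2\log(KN)$ shows that, with probability tending to one,
$$
\max_m\|g_m\|\le\lambda/2,\qquad \max_m\|\beta_m^o-E\beta_m^o\|\le\lambda \tag{S9}
$$
for all the reference fits. We work on this event and use induction on $j$.

Let $L$ be the loss of the actual fit. At level zero it is built from the same $F_i$ as the reference loss. At level $j\ge1$, each of its inputs $u_l$ is within $B_{j-1}$ of the corresponding reference input. Lemma 3, the Lipschitz property of $F$ and (S5) therefore give a number $\mathcal E=o(B_j)$ such that
$$
\|b\|\le\mathcal E,\qquad |\Delta^{\top}\{\nabla L(\beta^o)-g\}|\le\mathcal E\|X\Delta\|_J\quad\text{for all }\Delta .
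$$
In particular $\mathcal E\le q^{1/2}\le\lambda s^{1/2}$.

Let $n_t$ be the size of the symmetric difference of $S$ and $T_t$. Suppose that $n_t\le s$, as is the case for $t=0$. Put
$$
\Delta=\beta^t-\beta^o,\qquad D=\sum_{m\notin S\cup T_t}\|\Delta_m\|,\qquad \omega=\mathcal E+\lambda n_t^{1/2}.
$$
The optimality conditions for $\beta^t$, the lower bound on the slopes of $F_i$ and (S9) give
$$
c\|X\Delta\|_J^2+\lambda D/2\le\mathcal E\|X\Delta\|_J+\lambda n_t^{1/2}\|\Delta\|. \tag{S10}
$$

If $D\le4s^{1/2}\|\Delta\|$, then $\Delta$ lies in the cone of Condition 2, because $|S\cup T_t|\le2s$. In every case, therefore,
$$
\|\Delta\|\le\kappa\|X\Delta\|_J+D/(4s^{1/2}).
$$
Substitution in (S10) gives $c\|X\Delta\|_J^2+\lambda D/4\le C\omega\|X\Delta\|_J$. Thus $\|X\Delta\|_J\le C\omega$ and $D\le C\omega^2/\lambda\le C\omega s^{1/2}$. It follows that $\|\Delta\|\le C\omega$.

Condition (6) says that $\|\beta_m^*\|\ge3\tau$ for $m\in S\setminus\{0\}$. Together with (S9), this shows that $\|\Delta_m+b_m\|\ge\tau$ for every $m$ in the symmetric difference of $S$ and $T_{t+1}$. Hence $\tau^2n_{t+1}\le C\omega^2$. Since $\lambda/\tau=f\to0$,
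$$
n_{t+1}\le(n_t+\mathcal E^2/\lambda^2)/4\le s .
$$

By iteration, $n_t\le4^{-t}s+\mathcal E^2/(3\lambda^2)$. At the last step $4^{-t}s<1/2$. As $n_t$ is an integer, this gives $n_t\le\mathcal E^2/\lambda^2$, and so $\omega\le2\mathcal E$.

The returned vector differs from $\beta^o$ in at most $2s$ groups, and by at most $\|\Delta\|+\tau n_{t+1}^{1/2}\le C\mathcal E$ in norm. By Condition 2, the two linear predictors differ by at most $C\mathcal E\le B_j$. At level $k$ we have $\mathcal E<\lambda$, so that $n_{t+1}=0$. ∎

### S5. The corrected score

Let $u_0,\ldots,u_k$ now be the fits used in (4), and let $u_0^o,\ldots,u_k^o$ be their reference versions. In both theorems, with probability tending to one, $u_l\in\mathcal V$ and $\|u_l-u_l^o\|\le N^{-1/10}$. Lemmas 1–3 then give, with probability tending to one,
$$
\max_i|u_{0i}-\eta_i^*|\le\rho/2,\qquad \|\tilde\beta_m-\beta_m^*\|\le C\{(d_m+\log N)/f\}^{1/2}\quad(m\in R). \tag{S11}
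$$
Let $\mathcal F_0$ be the $\sigma$-field generated by the data used for $u_0$. The event (S11) belongs to $\mathcal F_0$, and we work on it.

For $i\in M$, let $Z$ have rows $\mu'(u_{0i})V(u_{0i})^{-1/2}x_i^{\top}$. Define $\xi=\xi'+\xi''$ by
$$
\xi_i'=\frac{y_i-\mu(\eta_i^*)}{V(u_{0i})^{1/2}},\qquad
\xi_i''=\frac{\mu(\eta_i^*)-\mu(u_{0i})-\mu'(u_{0i})(\eta_i^*-u_{0i})-H(u_{0i},\ldots,u_{ki})}{V(u_{0i})^{1/2}} .
$$
Then
$$
\tilde U(\beta)=Z^{\top}\{\xi-Z(\beta-\beta^*)\},\qquad\tilde{\mathcal I}=Z^{\top}Z .
$$

Three facts follow from (S2), (S11) and $f\to0$.

- In the positive semidefinite order, $\tilde{\mathcal I}_{RR}$ lies between $\{1-o(1)\}\mathcal I_{RR}(\beta^*)$ and $\{1+o(1)\}\mathcal I_{RR}(\beta^*)$.
- The eigenvalues of every $\tilde{\mathcal I}_{mm}$ lie in $[c,C]$.
- The leverages of $Z_R$ are at most $CN^{-\epsilon}$.

**LEMMA 5.** (a) *If $z$ is $\mathcal F_0$-measurable and $\|z\|\le C$, then $z^{\top}\xi''\to0$ in probability.*

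(b) *For $m\in R$, let $A_m$ be an $\mathcal F_0$-measurable matrix with $d_m$ rows, all in the column space of $Z_R$, and with operator norm at most $C$. Then, with probability tending to one, $\|A_m\xi\|\le C(d_m+\log N)^{1/2}$ for all $m\in R$.*

*Proof.* Form $\xi^o$ from $\xi''$ by replacing $u_1,\ldots,u_k$, but not $u_0$, with their reference versions. Then $\|\xi''-\xi^o\|=o_p(1)$.

By Lemma 3 and (S11), $|Eu_{li}^o-u_{0i}|\le3\rho/4$. Hence (S8) applies with $t=\eta_i^*$, and gives
$$
\|E(\xi^o\mid\mathcal F_0)\|\le C\rho B_k+C\rho^{k+1}N^{1/2}\to0 .
$$
Given $\mathcal F_0$, the vector $\xi^o$ is $C\rho f^{-1/2}$-regular, and $\rho f^{-1/2}\to0$. Lemma 1 now proves (a). With $x=2\log N$ and $|R|\le N$, it also proves the bound in (b) for $A_m\xi''$.

For $A_m\xi'$, first replace $y_i$ by $y_i'$. The columns of $A_m$ have norms at most $CN^{-\epsilon/2}$, so the resulting vector is conditionally centred and $C$-regular. Lemma 1 gives the required bound for it, except with probability $N^{-2}$.

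Given $y$ and $\mathcal F_0$, the replacement changes $A_m\xi'$ by at most $Cd_m^{1/2}$ with probability at least $1/2$, by Markov's inequality. The bound therefore holds for $A_m\xi'$, with a larger $C$, except with probability $2N^{-2}$. A union bound over $m$ completes the proof. ∎

### S6. Proof of Theorems 2 and 3

The inequalities below hold with probability tending to one.

*Weights.* For Theorem 2, put $\bar v=\{(\log N)^2/N\}^{\nu}$. The two parts of (5) imply
$$
\bar v\,(q\log N)^{1/2}/v_*^{\nu}\to0 . \tag{S12}
$$
In particular, $\|\beta_m^*\|^2/\{d_m(\log N)^2\}\to\infty$ uniformly over $m\in S\setminus\{0\}$. Thus the coefficient error in (S11) is $o(\|\beta_m^*\|)$ for these groups. For Theorem 3 the same conclusion follows from (6). In both cases,
$$
\hat v_m\ge cv_*^{\nu}\qquad(m\in S\setminus\{0\}).
$$
For $m\notin S$, Lemma 4 gives $\hat v_m=0$ in Theorem 3, while (S11) gives $\hat v_m\le C\bar v$ in Theorem 2.

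*The curve inside the true model.* Let $\bar\beta$ be supported on $S$, with
$$
\bar\beta_S=\beta_S^*+\tilde{\mathcal I}_{SS}^{-1}Z_S^{\top}\xi .
$$
The curve exists as long as its active groups belong to $S$. At any such point, $\tilde U_0=0$ and $\hat v_m\|\zeta_m\|\le\gamma/N$ for all $m\in S\setminus\{0\}$. Therefore
$$
\|Z\{\hat\beta(\gamma)-\bar\beta\}\|=\|\tilde{\mathcal I}_{SS}^{-1/2}\tilde U_S\{\hat\beta(\gamma)\}\|\le C\gamma(q/N)^{1/2}/v_*^{\nu}. \tag{S13}
$$

*No false group enters.* For Theorem 3 this is immediate, because the false weights are zero.

For Theorem 2, let $P_S$ project onto the column space of $Z_S$. For $m\notin S$,
$$
\tilde{\mathcal I}_{mm}^{-1/2}\tilde U_m(\bar\beta)=\tilde{\mathcal I}_{mm}^{-1/2}Z_m^{\top}(\xi-P_S\xi).
$$
By Lemma 5(b), its norm is at most $C(d_m\log N)^{1/2}$. Combining this with (S13), at every point of the curve that is supported on $S$ and has $\gamma\ge\gamma_N$,
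$$
\max_{m\notin S}\frac{N\hat v_m\|\zeta_m\|}{\gamma}\le C\bar v\left\{\frac{(N\log N)^{1/2}}{\gamma_N}+\frac{q^{1/2}}{v_*^{\nu}}\right\}.
$$
The right side tends to zero by (5) and (S12). At the first entry of a false group the left side would equal one, so there is no such entry at any $\gamma\ge\gamma_N$.

*Selection.* At $\gamma=\gamma_N$, the right side of (S13) tends to zero. Hence $\|\hat\beta(\gamma_N)-\bar\beta\|\to0$. Lemma 5(b) gives
$$
\|\bar\beta_m-\beta_m^*\|\le C(d_m+\log N)^{1/2}=o(\|\beta_m^*\|)
$$
uniformly over $m\in S\setminus\{0\}$. Every true group thus has a nonzero estimate, which proves (i).

*Normality.* Let $z=Z_S\tilde{\mathcal I}_{SS}^{-1}\mathcal I_{SS}(\beta^*)^{1/2}\alpha$. This vector is $\mathcal F_0$-measurable, with $\|z\|\to1$ and $\max_i|z_i|\le CN^{-\epsilon/2}$. By (S13) and Lemma 5(a),
$$
\alpha^{\top}\mathcal I_{SS}(\beta^*)^{1/2}\{\hat\beta_S(\gamma_N)-\beta_S^*\}=z^{\top}\xi'+o_p(1).
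$$
Given $\mathcal F_0$, the $\xi_i'$ are independent and centred, with variances $1+O(\rho)$ and bounded third absolute moments. Lyapunov's theorem proves (ii). ∎

### S7. Proof of Theorem 4

We use priors with matching moments, as in Lepski et al. (1999). Let $n$ be the smallest odd integer exceeding $N/q$, so that $3\le n=o(\log N)$. Put $\pi_j=1/2+j/(4n)$ for $j=0,\ldots,n$. Let $\Pi_0$ and $\Pi_1$ give mass $2^{1-n}\binom nj$ to $\pi_j$ for even and odd $j$, respectively.

An $n$th difference annihilates polynomials of degree less than $n$. The probability of any pattern of responses at one level of the factor is a polynomial of degree $N/q<n$ in the success probability. If the $q$ success probabilities are drawn independently from $\Pi_0$, or independently from $\Pi_1$, the data therefore have the same marginal law.

Let $g(\pi)=\log\{\pi/(1-\pi)\}$, and let $\psi_0$ and $\psi_1$ be its means under the two priors. Since $n$ is odd,
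$$
g^{(n)}(\pi)=(n-1)!\{\pi^{-n}+(1-\pi)^{-n}\}\ge(n-1)!\,2^n\qquad(1/2\le\pi\le3/4).
$$
The mean value theorem for finite differences gives
$$
\Delta=|\psi_1-\psi_0|\ge2(n-1)!/(4n)^n\ge n^{-1}(4e)^{-n}=N^{-o(1)} .
$$

Consider the contrast $\psi=N^{-1}\sum_ix_i^{\top}\beta^*$ and its estimate $\hat\psi=N^{-1}\sum_ix_i^{\top}\hat\beta$. Under prior $j$, we have $\psi-\psi_j=O_p(q^{-1/2})=o_p(\Delta)$. Moreover, the factor has a nonzero effect with prior probability tending to one.

Under the common marginal law, at least one of the two events $|\hat\psi-\psi_j|\ge\Delta/2$ has probability at least $1/2$. Hence there is a parameter with a nonzero factor effect and $0\le\eta_i^*\le\log3$ for which
$$
\mathrm{pr}(|\hat\psi-\psi|\ge\Delta/4)\ge1/2-o(1).
$$
On the other hand, $\mathcal I(\beta^*)\succeq cX^{\top}X$, so (ii) would imply $\hat\psi-\psi=O_p(N^{-1/2})=o_p(\Delta)$. ∎
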